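\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{Identifiability and Compression Based Blind Classification of
Infinite-Rank Markov Sources under an Unknown Switch}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies blind signal classification when the sources have
memory and follow no parametric model. At each time an independent
hidden switch passes on one sample from one of $J$ independent
stationary first-order Markov sources in $\mathbb{R}^d$. We assume that
the transition densities are bounded, continuous and positive, and that
their iterates have infinite rank on every open set of initial states.
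The switch may have any law under which each source is almost surely
selected four times in a row infinitely often. We prove that the law of
the output determines the sources, among all models with at most $J$
Markov sources having bounded, continuous and positive transition
densities. If the sources are distinct, it also determines the law of
the switch. For distinct sources on a cube, with $J$ and Lipschitz and
density bounds known, and a stationary ergodic switch, a minimum code
length estimator is then strongly consistent. Its classifier comes
arbitrarily close to the Bayes error, and its error exponent is positive
when the switch is a Markov chain.
\end{abstract}

\section{Introduction}

In blind signal classification, a receiver sees samples
$X_1,\ldots,X_N$, each produced by one of $J$ unknown sources, and must
decide which source produced which sample. We call the sequence of
source labels the \emph{switch}. Ma \cite{ma09} proposed to choose the
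classification that compresses the samples best. In \cite{ma10}, this
rule is analyzed for two independent and identically distributed
(i.i.d.) Gaussian sources and an i.i.d. switch. It is shown to be a
maximum a posteriori (MAP) rule for a fitted model, whose parameters are
correct up to a bias. Such bias is a known feature of hard assignment
\cite{bryant}. It is also suggested in \cite{ma10} that the analysis
should extend to non-Gaussian, Markov and stationary ergodic sources.

Any such extension must first settle whether the output determines the
sources at all. For i.i.d. sources and an i.i.d. switch, only the
parametric assumption makes this so, because a density is a mixture in
many ways. Without a parametric model, the information must come from
memory.

Memory in the switch is well understood. I.i.d. sources selected by a
Markov switch form a hidden Markov model. That model is identifiable
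without parametric assumptions if the switch is ergodic with a full-rank
transition matrix and the source laws are linearly independent
\cite{gassiat}, or merely distinct \cite{alexandrovich}.

Less is known about memory in the sources, for which there are two
models. In the first, the sources keep running while they are not
selected, as in switching state-space models \cite{ghahramani}. The
closest earlier work is that of Vandekerkhove \cite{vandekerkhove}, who
treats parametric Markov sources and a Markov switch. In the second
model, a source pauses until it is selected again. Batu, Guha and Kannan
\cite{batu} treat finite Markov chains with disjoint alphabets, and two
chains with a common alphabet under an extra condition. Seroussi,
Szpankowski and Weinberger \cite{seroussi} treat finite-memory sources
and switches on disjoint finite alphabets, and leave overlapping
alphabets aside as the harder problem. They also point out that on a
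finite alphabet an unrestricted switch can explain any data. Mixtures in
which one chain produces a whole trajectory \cite{gupta} are a different
problem.

We show that for real-valued or vector-valued signals, memory in the
sources can replace both the parametric model and the model of the
switch. Theorem~\ref{thm:main} applies to any finite number of
stationary first-order Markov sources with bounded, continuous and
positive transition densities, whether they run or pause. Each source
must satisfy an infinite-rank condition, and must be selected four times
in a row infinitely often. The switch must be independent of the
sources, but it need not be Markov, mixing or stationary. \emph{No
condition relates one source to another.} They may have the same
marginal law, have linearly dependent kernels, or be independent copies
of one process. To our knowledge, no nonparametric identifiability
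theorem of this kind was available in either model.

The difficulty is that a change of source looks like a finite-rank term
in a transition kernel. The proof removes this ambiguity by counting.
Infinite-rank dependence between two samples certifies that they are
successive observations of one source. If $J-1$ such pairs straddle a
time interval, then only one source is left to produce the samples in
it, and the kernel of that source can be tested exactly.

The infinite-rank condition is a weak form of the injectivity conditions
used for latent variable models \cite{hu}. We discard competing kernels
one at a time, as in Artin's proof of the independence of characters.
Our estimator is a nonparametric version of the block likelihood of
\cite{ryden,vandekerkhove}, and its analysis uses standard tools once
identifiability is known. We also give examples which show that the rank
condition, the condition on repeated selection and the Markov property
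cannot simply be dropped.

Notation: $x_s^t$ stands for $(x_s,\ldots,x_t)$, and $D(\cdot\|\cdot)$
is the information divergence. The alphabet $\X$ is $\mathbb{R}^d$ or
$[0,1]^d$. Open sets are relative to $\X$, and densities are with
respect to Lebesgue measure. A \emph{run} is a set of four consecutive
integers.

Section~\ref{sec:model} gives the model and the algorithm.
Section~\ref{sec:ident} proves identifiability.
Section~\ref{sec:exponent} treats estimation and classification from one
sample path, and Section~\ref{sec:conclusion} concludes.

\section{Signal Model and Classification Algorithm}
\label{sec:model}

A \emph{source} is a stationary first-order Markov chain on $\X$ whose
transition density $m(x,y)$ is bounded, continuous and strictly
positive. By Scheff\'e's lemma and bounded convergence, its $g$-step
transition densities $m^{(g)}$ and its unique stationary density $\pi$
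are also bounded, continuous and positive. We identify a source with
$m$.

A \emph{system} consists of sources $Y^1,\ldots,Y^J$ and a switch
$Z=(Z_t)_{t\geq1}$ with values in $\{1,\ldots,J\}$. These $J+1$
processes are independent. The output is
\begin{align}
X_t=Y^{Z_t}_{c_t}.
\end{align}
Here $c_t=t$ for the \emph{running clock}, and
$c_t=\#\{s\leq t:Z_s=Z_t\}$ for the \emph{pausing clock}. One of the two
clocks is fixed throughout and is known.

We call a source \emph{rich} if, for every $g\geq1$ and every nonempty
open $O\subset\X$,
\begin{align}
\label{eq:rich}
\dim\,\mathrm{span}\{m^{(g)}(x,\cdot):x\in O\}=\infty .
\end{align}
For the pausing clock, only $g=1$ will be used. We call a switch
\emph{persistent} if, almost surely, for each $j$ there are infinitely
many $t$ with $Z_t=Z_{t+1}=Z_{t+2}=Z_{t+3}=j$. A stationary ergodic
switch is persistent as soon as each word $jjjj$ has positive
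probability. This includes the i.i.d. switch of \cite{ma10}.

A source is rich if its kernel acts injectively on finite signed
measures, since then so do all powers of the kernel. This covers every
source of the form $Y_{t+1}=F(Y_t)+W_t$, where $F$ is continuous and
one-to-one and the characteristic function of the i.i.d. noise has no
zeros. A stationary Gaussian autoregression with a nonzero scalar
coefficient is an example. On $[0,1]$, a source $m(x,y)=\varphi(y-x)$ is
rich if $\varphi$ has period one and infinitely many nonzero Fourier
coefficients, because distinct exponentials are linearly independent on
every interval. All sources of this last kind have the uniform marginal
law.

For the algorithm, let $\X=[0,1]^d$ and fix $B>1$. Let $\mathcal{M}_B$
be the set of $B$-Lipschitz transition densities with
$1/B\leq m\leq B$. Let $\Theta$ be the set of
$\theta=(m_1,\ldots,m_J,Q)$, where $m_j\in\mathcal{M}_B$ and $Q$ is any
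stationary law for the switch. Write $p_\theta(x_1^n)$ for the output
density. Up to a constant set by the quantizer,
$-\ln p_\theta(x_1^n)$ is the ideal code length of the block $x_1^n$.
The estimate $\widehat\theta_N$ is any measurable minimizer over
$\Theta$ of the weighted average code length
\begin{align}
\label{eq:objective}
G_N(\theta)=-\sum_{n=1}^{N}\frac{2^{-n}}{N-n+1}
\sum_{t=1}^{N-n+1}\ln p_\theta(X_t^{t+n-1}).
\end{align}
Given an integer $k$, the algorithm outputs a label $\widehat Z_t$ that
maximizes
\begin{align}
\label{eq:map}
\Prob_{\widehat\theta_N}\big(Z_t=j\mid X_{t-k}^{t+k}\big)
\end{align}
over $j$, for $k<t\leq N-k$. The other $2k$ labels are set to $1$.
Unlike the objective in \cite{ma09,ma10}, the code length
(\ref{eq:objective}) sums over the labels and does not encode them.

\section{Identifiability of the Sources and the Switch}
\label{sec:ident}

In this section $\X$ may be either alphabet, and the sources need not
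belong to $\mathcal{M}_B$. The first lemma turns a relation that holds
up to finite rank into an exact scalar relation.

\begin{lemma}
\label{lem:escape}
Let $U\subset\X$ be nonempty and open, let $E$ be a real vector space,
and let $v_1,\ldots,v_q$ be maps from $U$ to $E$. Assume that $v_1(O)$
spans an infinite-dimensional space for every nonempty open
$O\subset U$. Then there are a dense open subset $U'$ of $U$ and a
continuous $b:U'\to\mathbb{R}^q$, with $b_1>0$, that have the following
property. If $C:U\to\mathbb{R}^q$ is continuous and the vectors
\begin{align}
\label{eq:finite}
\sum_{i=1}^{q}C_i(x)v_i(x),\qquad x\in U,
\end{align}
lie in a finite-dimensional subspace of $E$, then $\sum_ib_iC_i=0$ on
$U'$.
\end{lemma}

\begin{IEEEproof}
The continuous maps $C$ for which (\ref{eq:finite}) has
finite-dimensional span form a vector space $\mathcal{N}$. Put
$V(x)=\{C(x):C\in\mathcal{N}\}\subset\mathbb{R}^q$. Continuous maps that
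are linearly independent at a point remain so nearby. Hence $\dim V(x)$
is lower semicontinuous. In any nonempty open set, it is therefore
constant near a point where it is largest. So it is locally constant on
a dense open set $U_0$. Near each point of $U_0$, finitely many fixed
elements $C^1,\ldots,C^l$ of $\mathcal{N}$ give a basis of $V(x)$.

Let $b(x)$ be the orthogonal projection of the first unit vector $e_1$
onto $V(x)^\perp$. It is continuous on $U_0$, and $b_1=|b|^2$. Suppose
that $b$ vanished on a nonempty open subset of $U_0$. On a smaller open
set we could write $e_1=\sum_j\lambda_j(x)C^j(x)$, so that
\begin{align}
v_1(x)=\sum_{j=1}^{l}\lambda_j(x)\sum_{i=1}^{q}C^j_i(x)v_i(x).
\end{align}
These vectors lie in one finite-dimensional space, contrary to the
assumption. Thus $U'=\{x\in U_0:b(x)\neq0\}$ is open and dense in $U$.
Finally, $b(x)$ is orthogonal to $C(x)$ for every $C\in\mathcal{N}$.
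\end{IEEEproof}

The second lemma shows that four consecutive samples separate two
sources, whatever the values of the two outer samples.

\begin{lemma}
\label{lem:bridge}
Let $m\neq\widetilde m$ be sources and let $x_0,x_3\in\X$. Then
$m(x_0,x)m(x,y)m(y,x_3)$ and
$\widetilde m(x_0,x)\widetilde m(x,y)\widetilde m(y,x_3)$ are not
proportional as functions of $(x,y)$.
\end{lemma}

\begin{IEEEproof}
Put $\rho=\widetilde m/m$ and $u(y)=1/\rho(y,x_3)$. Proportionality
means that $\rho(x_0,x)\rho(x,y)=c\,u(y)$ for a constant $c>0$. Taking
$x=x_0$ gives $\rho(x_0,y)=c\,u(y)/\lambda$, where
$\lambda=\rho(x_0,x_0)$. Substituting back,
\begin{align}
\label{eq:gauge}
\widetilde m(x,y)=\lambda\,m(x,y)\,u(y)/u(x).
\end{align}
Exchanging the sources replaces $(\lambda,u)$ by $(1/\lambda,1/u)$, so
we may assume $\lambda\geq1$. Integration over $y$ gives
$\int m(x,y)u(y)dy=u(x)/\lambda$. With $\psi(t)=t/(1+t)$, Jensen's
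inequality yields
\begin{align}
\int m(x,y)\psi(u(y))dy\leq\psi(u(x)/\lambda)\leq\psi(u(x)).
\end{align}
The two outer expressions have the same finite integral against the
stationary density of $m$. Hence equality holds for almost every $x$.
Since $\psi$ is strictly concave, $m$ is positive and $u$ is continuous,
$u$ is constant. Then (\ref{eq:gauge}) forces $\lambda=1$ and
$\widetilde m=m$, a contradiction.
\end{IEEEproof}

Now fix $J$, and fix distinct sources $m_1,\ldots,m_K$ with stationary
densities $\pi_1,\ldots,\pi_K$. A \emph{pattern} $\omega$ on
$\{1,\ldots,n\}$ is a partition into at most $J$ nonempty
\emph{threads}, together with a \emph{type} in $\{1,\ldots,K\}$ for each
thread. Different threads may have the same type. Let $r_\omega(t)$ be
the element preceding $t$ in its thread, with $r_\omega(t)=0$ if there
is none. A pair $(r_\omega(t),t)$ with $r_\omega(t)\geq1$ is a
\emph{link}. Note that each time starts at most one link, and that a
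thread has no element strictly between the ends of one of its links.

If the thread of $t$ has type $a$ and $r=r_\omega(t)$, put
\begin{align}
f_{\omega,t}(x)=
\begin{cases}
m_a^{(g)}(x_r,x_t), & r\geq1,\\
\pi_a(x_t), & r=0,
\end{cases}
\end{align}
where $g=t-r$ for the running clock and $g=1$ for the pausing clock. Let
$p_\omega=\prod_{t=1}^nf_{\omega,t}$. In a system with at most $J$
sources, all on our list, a label word $z_1^n$ defines a pattern
$\omega$ whose threads are the nonempty label classes. The conditional
density of $X_1^n$ given $Z_1^n=z_1^n$ is $p_\omega$.

A pattern is \emph{anchored} if it has exactly $J$ threads, the type of
each thread is a rich source, and each thread contains $K$ disjoint runs
such that every other thread has an element before and an element after
each of these runs.

\begin{theorem}
\label{thm:independence}
If $\omega^*$ is anchored, then $p_{\omega^*}$ is not a linear
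combination of the functions $p_\omega$ with $\omega\neq\omega^*$.
\end{theorem}

\begin{IEEEproof}
Suppose that $\sum_\omega c_\omega p_\omega=0$ on $\X^n$ and
$c_{\omega^*}\neq0$. We eliminate variables from right to left, and
discard patterns as we go.

In each thread of $\omega^*$, mark $K-1$ of its $K$ runs, one with each
type other than the type of the thread. Let $F$ be the set of first
elements of the threads of $\omega^*$. Thus $1\in F$. Put
$S_s=\{1,\ldots,s\}\cup F$.

At stage $s$ we have a set $\Omega$ of patterns that contains
$\omega^*$. For $t\in S_s$ and $\omega\in\Omega$, we have a dense open
set $U_t\subset\X$ and a continuous real function $\beta_{\omega,t}$ on
$U_t$. The functions $\beta_{\omega^*,t}$ have no zeros, and the
following three statements hold.
\begin{enumerate}
\item[(A)] $r_\omega(t)=r_{\omega^*}(t)$ for $\omega\in\Omega$ and
$t\notin S_s$.
\item[(B)] $U_t=\X$ and $\beta_{\omega,t}\equiv1$, unless
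$t=r_{\omega^*}(t')$ for some $t'\notin S_s$.
\item[(C)] On $\prod_{t\in S_s}U_t$,
\begin{align}
\label{eq:stage}
\sum_{\omega\in\Omega}c_\omega\prod_{t\in S_s}
\beta_{\omega,t}(x_t)f_{\omega,t}(x)=0 .
\end{align}
\end{enumerate}
At stage $n$ we take all patterns, $U_t=\X$ and
$\beta_{\omega,t}\equiv1$.

We first check that (A) implies
\begin{align}
\label{eq:closed}
r_\omega(t)<s\quad\text{for all }\omega\in\Omega,\ t\in S_s .
\end{align}
This is clear for $t\leq s$. Let $t\in F$ with $t>s$, and suppose that
$r=r_\omega(t)\geq s$. In $\omega^*$, the time $t$ is first in its
thread, so $r$ lies in another thread. By anchoring, that thread has an
element after $t$. Hence $\omega^*$ has a link $(r,t')$. We have $t'>s$
and $t'\notin F$, so by (A) this is also a link of $\omega$. Then $r$
starts the two different links $(r,t)$ and $(r,t')$ in $\omega$, which
is impossible.

By (\ref{eq:closed}), the identity (\ref{eq:stage}) involves only
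variables indexed by $S_s$, and $x_s$ occurs only in the factors with
$t=s$. For $s>1$ we pass to a lower stage as follows.

\emph{Case 1: $s\in F$.} Then $S_{s-1}=S_s$, and we go to stage $s-1$
with no change.

\emph{Case 2: $s\notin F$, and $s$ does not end a marked run.} Put
$r=r_{\omega^*}(s)\geq1$, and let $E$ be the space of real functions on
$U_s$. As a function of $x_s$, the factor
$v_\omega=\beta_{\omega,s}f_{\omega,s}$ is an element of $E$. It depends
only on $x_{r_\omega(s)}$, and on no variable if $r_\omega(s)=0$. Write
(\ref{eq:stage}) as $\sum_{\omega\in\Omega}C_\omega v_\omega=0$, where
$C_\omega$ is $c_\omega$ times the remaining factors. Let
\begin{align}
\Omega'=\{\omega\in\Omega:r_\omega(s)=r\}.
\end{align}

Fix all variables except $x_r$ and $x_s$. For $\omega\notin\Omega'$, the
vector $v_\omega$ is then constant. Therefore, as $x_r$ ranges over
$U_r$, the vector
\begin{align}
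\sum_{\omega\in\Omega'}C_\omega v_\omega(x_r)
=-\sum_{\omega\in\Omega\setminus\Omega'}C_\omega v_\omega
\end{align}
stays in a finite-dimensional space. The coefficients $C_\omega$ are
continuous in $x_r$.

Restriction to the dense set $U_s$, followed by multiplication by
$\beta_{\omega^*,s}$, is injective on continuous functions. So by
(\ref{eq:rich}), Lemma~\ref{lem:escape} applies to the maps
$(v_\omega)_{\omega\in\Omega'}$ on $U_r$, with $v_{\omega^*}$ as $v_1$.
The set $U'$ and the functions $b_\omega$ that it provides depend only
on these maps, and not on the variables that we fixed. Hence
\begin{align}
\sum_{\omega\in\Omega'}b_\omega(x_r)C_\omega=0
\end{align}
for $x_r\in U'$ and all values of the other variables in their sets
$U_t$. Replace $\Omega$ by $\Omega'$, $U_r$ by $U'$, and
$\beta_{\omega,r}$ by $b_\omega\beta_{\omega,r}$. This gives stage
$s-1$.

\emph{Case 3: $s=w+3$ ends a run marked with type $e$.} Let $a^*\neq e$
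be the type of this run in $\omega^*$. By anchoring,
$F\subset\{1,\ldots,w\}$. Each of the other $J-1$ threads of $\omega^*$
has a link $(r,t)$ with $r<w$ and $t>w+3$. By (A), these are links of
every $\omega\in\Omega$. They all straddle the run. So they belong to
$J-1$ different threads of $\omega$, and none of these threads meets the
run. Since $\omega$ has at most $J$ threads, \emph{the whole run lies in
one thread of $\omega$}. Let $a(\omega)$ be the type of that thread.

By (B), the times $w$, $w+1$ and $w+2$ have $U_t=\X$ and
$\beta_{\omega,t}\equiv1$. Fix $x_{w+3}=y_0\in U_{w+3}$. The variables
$(x,y)=(x_{w+1},x_{w+2})$ enter the term $\omega$ of (\ref{eq:stage})
only through $h_{a(\omega)}$, where
\begin{align}
h_a(x,y)=m_a(x_w,x)m_a(x,y)m_a(y,y_0).
\end{align}
Let $\langle\cdot,\cdot\rangle$ be the $L^2$ inner product for a fixed
probability measure with a positive density on $\X^2$. For each $x_w$,
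apply to (\ref{eq:stage}) the linear functional
\begin{align}
h\mapsto\langle h,h_{a^*}\rangle\langle h_e,h_e\rangle
-\langle h,h_e\rangle\langle h_e,h_{a^*}\rangle .
\end{align}
Let $\gamma_a(x_w)$ be its value at $h_a$. By bounded convergence,
$\gamma_a$ is continuous. Clearly $\gamma_e=0$. By
Lemma~\ref{lem:bridge} and the strict Cauchy--Schwarz inequality,
$\gamma_{a^*}>0$ everywhere. Remove from $\Omega$ the patterns with
$a(\omega)=e$, and set
\begin{align}
\beta_{\omega,w}=\beta_{\omega,w+3}(y_0)\,\gamma_{a(\omega)} .
\end{align}
This gives stage $w$.

The marked runs are disjoint, so each is treated in Case 3 before we
reach stage $1$. At that stage, let $\omega\in\Omega$. By (A), every
link of $\omega^*$ is a link of $\omega$. By (\ref{eq:closed}), every
element of $F$ is first in its thread of $\omega$. So $\omega$ and
$\omega^*$ have the same threads. For each thread, every wrong type was
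removed in Case 3. Hence $\Omega=\{\omega^*\}$. The only term left in
(\ref{eq:stage}) has no zeros, which is a contradiction.
\end{IEEEproof}

\begin{theorem}
\label{thm:main}
Consider a system with $J$ rich sources and a persistent switch. Suppose
that a second system, with the same clock and at most $J$ sources, has
the same output law. Its sources need not be rich, and its switch is
arbitrary. Then:
\begin{enumerate}
\item The second system has exactly $J$ sources. After relabeling, they
are the sources of the first system.
\item For every $n$, the random patterns of the two systems on
$\{1,\ldots,n\}$ have the same law.
\item If the $J$ sources are distinct, then after this relabeling the
two switches have the same law.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Let $m_1,\ldots,m_K$, with $K\leq2J$, be the distinct sources that occur
in either system. Let $P_n$ and $P_n'$ be the laws of the two random
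patterns on $\{1,\ldots,n\}$. The two output densities are continuous
and equal almost everywhere, so
\begin{align}
\sum_\omega\big(P_n(\omega)-P_n'(\omega)\big)p_\omega=0
\quad\text{on }\X^n .
\end{align}
By Theorem~\ref{thm:independence}, $P_n$ and $P_n'$ agree on each
element of the set $\mathcal{A}_n$ of anchored patterns.

Almost surely, the first switch shows every label, later shows $K$
disjoint runs of each label, and later shows every label again. Hence
$P_n(\mathcal{A}_n)\to1$. The total variation distance between $P_n$ and
$P_n'$ is at most $1-P_n(\mathcal{A}_n)$. A pattern on $\{1,\ldots,n\}$
determines its restriction to any initial interval. Letting $n\to\infty$
therefore proves statement 2.

Choose $n$ and an anchored pattern with positive probability under
$P_n$. It has $J$ threads, whose types list the sources of the first
system with their multiplicities. It also has positive probability under
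$P_n'$, and this proves statement 1. If the sources are distinct, the
pattern determines the label word, so statement 3 follows from statement
2.
\end{IEEEproof}

\begin{corollary}
Among all systems with a given clock, finitely many rich sources and a
persistent switch, the output law determines the number of sources and
the sources themselves. If the sources are distinct, it determines the
joint law of $(Z,X)$, and hence the posterior probabilities used by the
MAP classifier, up to relabeling.
\end{corollary}

\begin{IEEEproof}
Apply Theorem~\ref{thm:main}, taking as the first system the one with
more sources, or either one if the numbers are equal.
\end{IEEEproof}

\begin{remark}
If every finite label word has positive probability, then statement 1
needs only the law of $X_1^n$ with $n=8J^2+2J$. Indeed, the word
$1\cdots J\,1^{8J}\cdots J^{8J}\,1\cdots J$ defines an anchored pattern.
\end{remark}

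\begin{remark}
\label{rem:limits}
The following examples use the running clock.

(i) \emph{Condition (\ref{eq:rich}) with $g=1$ alone is not enough.} On
$[0,1]$, take two copies of the source $m=1+\rho\kappa$, where
$0<\rho<1$ and
\begin{align}
\kappa(x,y)=\sum_{l\geq1}2^{-l}\cos(2\pi lx)\sin(2\pi ly).
\end{align}
Then (\ref{eq:rich}) holds for $g=1$, but $m^{(g)}\equiv1$ for $g\geq2$.
Let the switch repeat its label with probability $q\in(0,1)$,
independently at each step. The output density is
$\prod_t(1+q\rho\,\kappa(x_t,x_{t+1}))$. Only the product $q\rho$ can be
identified.

(ii) \emph{Some repeated selection is needed.} If the switch alternates
between two sources, only their two-step kernels affect the output.
Gaussian autoregressions with unit variance and coefficients $a$ and
$-a$ then give the same output law.

(iii) \emph{Markov sources cannot be replaced by stationary ergodic
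ones.} Mix three distinct Gaussian autoregressions with a uniform i.i.d.
switch. The switched stream of any two of them is a stationary ergodic
process. Mixing it with the third, with probabilities $2/3$ and $1/3$,
reproduces the output law. This gives three different explanations with
$J=2$. So the extension to stationary ergodic sources that is suggested
in \cite{ma10} needs further restrictions on the sources.
\end{remark}

\section{Error Exponent of Parameter Estimation}
\label{sec:exponent}

We return to the algorithm of Section~\ref{sec:model}, with
$\X=[0,1]^d$. Throughout this section, the true system is
$\theta^*=(m_1^*,\ldots,m_J^*,Q^*)\in\Theta$. We assume that its sources
are rich and distinct, that $Q^*$ is ergodic, and that $Q^*(jjjj)>0$ for
each $j$.

Give $\Theta$ the topology of uniform convergence of the $m_j$ and weak
convergence of $Q$. It is compact by the Arzel\`a--Ascoli theorem. For
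$m\in\mathcal{M}_B$, the densities $m^{(g)}$ and $\pi$ take values in
$[1/B,B]$. By Doeblin's bound, $m^{(g)}(x,y)\to\pi(y)$ uniformly in $x$,
$y$ and $m$, so $\pi$ depends continuously on $m$. Consequently
$p_\theta(x_1^n)$ is jointly continuous in $(\theta,x_1^n)$, and
\begin{align}
\label{eq:bounded}
|\ln p_\theta(x_1^n)|\leq n\ln B .
\end{align}
In particular, $G_N$ has a measurable minimizer. We measure the
estimation error by
\begin{align}
\label{eq:distance}
\Delta(\theta)=\min_\sigma\Big[&\max_j\|m_{\sigma(j)}-m_j^*\|_\infty
\notag\\
&+\sum_{n\geq1}2^{-n}\max_{z_1^n}|Q(\sigma z_1^n)-Q^*(z_1^n)|\Big],
\end{align}
where $\sigma$ ranges over the permutations of the labels.

\begin{lemma}
\label{lem:average}
Let $\phi$ be a bounded measurable function on $\X^n$. Then
\begin{align}
\frac{1}{N-n+1}\sum_{t=1}^{N-n+1}\phi(X_t^{t+n-1})\to\E\phi(X_1^n)
\end{align}
almost surely. If the switch is an irreducible Markov chain, the
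probability of a deviation larger than any fixed $\eta>0$ decays
exponentially in $N$.
\end{lemma}

\begin{IEEEproof}
We use the martingale and coupling method; see, for example,
\cite{kontorovich}. Let $A_N$ denote the sum, and condition on $Z$. The
observations of different sources are then independent Markov chains,
whose transition densities are at least $1/B$.

Fix $X_1^{t-1}$ and compare two values of $X_t$. Only the observations
of source $Z_t$ are affected. The two continuations can be coupled so
that, at each later observation of this source, they merge forever with
probability at least $1/B$. The expected number of differing samples is
at most $\sum_{i\geq0}(1-1/B)^i=B$. Each sample enters at most $n$ terms
of $A_N$. So the increments of the Doob martingale of $A_N$ are bounded
by $2nB\|\phi\|_\infty$, and Azuma's inequality gives
\begin{align}
\label{eq:azuma}
&\Prob\big(|A_N-\E[A_N|Z]|>\eta N\,\big|\,Z\big)\notag\\
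&\qquad\leq2\exp\left(-\frac{\eta^2N}{8n^2B^2\|\phi\|_\infty^2}\right).
\end{align}

The sources are stationary. So for either clock,
$\E[\phi(X_t^{t+n-1})|Z]$ is a fixed function of $Z_t^{t+n-1}$. The
first claim follows from the ergodic theorem for $Z$, (\ref{eq:azuma})
and the Borel--Cantelli lemma. For an irreducible finite Markov chain,
the empirical frequencies of $n$-blocks deviate from their means by a
fixed amount with exponentially small probability
\cite[Section 3.1]{dembo}. Together with (\ref{eq:azuma}), this gives
the second claim.
\end{IEEEproof}

\begin{theorem}
\label{thm:exponent}
Under the assumptions of this section, $\Delta(\widehat\theta_N)\to0$
almost surely. If the true switch is an irreducible Markov chain, in
particular if it is i.i.d., then for every $\epsilon>0$,
\begin{align}
\liminf_{N\to\infty}-\frac1N\ln
\Prob\big(\Delta(\widehat\theta_N)\geq\epsilon\big)>0 .
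\end{align}
\end{theorem}

\begin{IEEEproof}
Put $G(\theta)=-\sum_n2^{-n}\E\ln p_\theta(X_1^n)$. This function is
continuous by (\ref{eq:bounded}), and
\begin{align}
G(\theta)-G(\theta^*)=\sum_{n\geq1}2^{-n}
D\big(p_{\theta^*}(x_1^n)\,\|\,p_\theta(x_1^n)\big).
\end{align}
By Theorem~\ref{thm:main}, the right side vanishes only if
$\Delta(\theta)=0$. Here it matters that the theorem allows competing
sources that are not rich and competing switches that are not
persistent, because $\Theta$ contains both. By compactness, there is
$\delta>0$ such that $G(\theta)\geq G(\theta^*)+\delta$ whenever
$\Delta(\theta)\geq\epsilon$.

Choose $n_0$ with $\sum_{n>n_0}2^{-n}n\ln B<\delta/16$. Choose a finite
set $\Theta_0\subset\Theta$ such that each $\theta\in\Theta$ has some
$\theta_0\in\Theta_0$ with $|\ln p_\theta-\ln p_{\theta_0}|<\delta/16$
on $\X^n$ for all $n\leq n_0$. Consider the finitely many block averages
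of $\ln p_{\theta_0}$, for $\theta_0\in\Theta_0$ and $n\leq n_0$. If
$N\geq n_0$ and each is within $\delta/16$ of its mean, then
\begin{align}
\sup_{\theta\in\Theta}|G_N(\theta)-G(\theta)|\leq5\delta/16<\delta/2 ,
\end{align}
and so $\Delta(\widehat\theta_N)<\epsilon$. Both claims now follow from
Lemma~\ref{lem:average}.
\end{IEEEproof}

To state the classification result, extend the stationary process
$(Z,X)$ to all integer times. Put
$\eta_j=\Prob(Z_0=j|X_{-\infty}^{\infty})$ and
$\eta_j^{k}=\Prob(Z_0=j|X_{-k}^{k})$. The Bayes error
\begin{align}
P_e=1-\E\max_j\eta_j
\end{align}
is the least error probability of a receiver that knows $\theta^*$ and
sees the entire output.

\begin{theorem}
\label{thm:bayes}
Under the assumptions of this section, relabel $\widehat\theta_N$ and
the decisions (\ref{eq:map}) by a permutation that attains the minimum
in (\ref{eq:distance}). Then for every $k$,
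\begin{align}
\limsup_{N\to\infty}\frac1N\sum_{t=1}^{N}\Prob(\widehat Z_t\neq Z_t)
\leq P_e+\epsilon_k ,
\end{align}
where $\epsilon_k=2\,\E\max_j|\eta_j-\eta_j^k|$ tends to zero as
$k\to\infty$.
\end{theorem}

\begin{IEEEproof}
Martingale convergence gives $\epsilon_k\to0$. Let $\xi_N$ be the
largest difference, over all labels and all windows in $\X^{2k+1}$,
between the posterior (\ref{eq:map}) and the same posterior under
$\theta^*$. These posteriors are jointly continuous in the model and the
window. So $\xi_N\to0$ almost surely by Theorem~\ref{thm:exponent}, and
$\E\xi_N\to0$ because $\xi_N\leq1$.

Fix $t$ with $k<t\leq N-k$, and let $\eta_{t,j}$ and $\eta^k_{t,j}$ be
the shifts of $\eta_j$ and $\eta_j^k$ to time $t$. The relabeled
decision $\widehat Z_t$ is a function of the output, so
\begin{align}
\Prob(\widehat Z_t\neq Z_t)-P_e
=\E\big[\max_j\eta_{t,j}-\eta_{t,\widehat Z_t}\big].
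\end{align}
The decision maximizes a vector whose entries are within
$\xi_N+\max_j|\eta_{t,j}-\eta^k_{t,j}|$ of the $\eta_{t,j}$. Hence the
right side is at most $2\E\xi_N+\epsilon_k$. The remaining $2k$ times
contribute at most $2k/N$ to the average.
\end{IEEEproof}

\begin{remark}
In contrast with the estimates analyzed in \cite{ma10}, the limit in
Theorem~\ref{thm:exponent} has no bias term, however much the sources
overlap. The algorithm needs $J$, $B$ and the clock. It does not need to
know whether the switch is Markov.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

We have shown that rich first-order Markov sources are determined by
their switched output under any persistent independent switch, and that
the law of the switch is determined as well when the sources are
distinct. In the bounded Lipschitz setting of
Section~\ref{sec:exponent}, minimizing code length therefore gives a
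blind receiver whose error comes arbitrarily close to that of an
informed one.

The results do not cover sources of higher Markov order, and they give
neither an explicit convergence rate nor an efficient way to minimize
(\ref{eq:objective}). Remark~\ref{rem:limits} shows that some repeated
selection is necessary for the running clock, but we do not know whether
four repetitions can be reduced to two or three.

\begin{thebibliography}{99}

\bibitem{ma09}
X.~Ma, ``Novel blind signal classification method based on data
compression,'' in \emph{Proc. Int. Conf. Information Technology: New
Generations}, 2009.

\bibitem{ma10}
X.~Ma, ``Performance analysis for data compression based signal
classification methods,'' arXiv preprint, Jan. 2010.

\bibitem{bryant}
P.~Bryant and J.~A. Williamson, ``Asymptotic behaviour of classification
maximum likelihood estimates,'' \emph{Biometrika}, vol.~65, 1978.

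\bibitem{gassiat}
E.~Gassiat, A.~Cleynen, and S.~Robin, ``Inference in finite state space
non parametric hidden Markov models and applications,'' \emph{Statistics
and Computing}, vol.~26, 2016.

\bibitem{alexandrovich}
G.~Alexandrovich, H.~Holzmann, and A.~Leister, ``Nonparametric
identification and maximum likelihood estimation for hidden Markov
models,'' \emph{Biometrika}, vol.~103, 2016.

\bibitem{ghahramani}
Z.~Ghahramani and G.~E. Hinton, ``Variational learning for switching
state-space models,'' \emph{Neural Computation}, vol.~12, 2000.

\bibitem{vandekerkhove}
P.~Vandekerkhove, ``Consistent and asymptotically normal parameter
estimates for hidden Markov mixtures of Markov models,''
\emph{Bernoulli}, vol.~11, 2005.

\bibitem{batu}
T.~Batu, S.~Guha, and S.~Kannan, ``Inferring mixtures of Markov
chains,'' in \emph{Proc. COLT}, Lecture Notes in Computer Science,
vol.~3120, 2004.

\bibitem{seroussi}
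G.~Seroussi, W.~Szpankowski, and M.~J. Weinberger, ``Deinterleaving
finite memory processes via penalized maximum likelihood,'' \emph{IEEE
Trans. Inf. Theory}, vol.~58, 2012.

\bibitem{gupta}
R.~Gupta, R.~Kumar, and S.~Vassilvitskii, ``On mixtures of Markov
chains,'' in \emph{Advances in Neural Information Processing Systems
29}, 2016.

\bibitem{hu}
Y.~Hu and S.~M. Schennach, ``Instrumental variable treatment of
nonclassical measurement error models,'' \emph{Econometrica}, vol.~76,
2008.

\bibitem{ryden}
T.~Ryd\'en, ``Consistent and asymptotically normal parameter estimates
for hidden Markov models,'' \emph{Ann. Statist.}, vol.~22, 1994.

\bibitem{kontorovich}
L.~Kontorovich and K.~Ramanan, ``Concentration inequalities for
dependent random variables via the martingale method,'' \emph{Ann.
Probab.}, vol.~36, 2008.

\bibitem{dembo}
A.~Dembo and O.~Zeitouni, \emph{Large Deviations Techniques and
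Applications}, 2nd~ed. Springer, 1998.

\end{thebibliography}

\end{document}
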